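\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\dmax}{d_{\mathrm{max}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Sparsity versus least eigenvalue in the clustered factorization\\ of the all-ones matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Nguyen, Uribe, and Ying factor the scaled all-ones matrix of order $n$ as $J=J_0AJ_0$, where $J_0$ averages within $\tau$ clusters and $A$ is sparse. We ask how sparse a symmetric, doubly stochastic $A$ can be if its eigenvalues must be at least $-\eps$. For arbitrary cluster sizes, we find the minimum number of nonzeros exactly when $\eps=0$, and up to a factor depending only on $\eps$ when $\eps>0$. For the partitions of Jiang et al., in which each cluster is at least as large as all later ones together, the minimum is $2nK+O(n)$, where $K$ is the number of clusters larger than $\eps n$. When all cluster sizes are within a constant factor of $s$, the optimal node degree has order $\tau/s+\min\{\tau,\,1/\eps+1/(s\eps^2)\}$. An example with two cluster sizes shows that this formula does not extend to all partitions.
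\end{abstract}

\section{Introduction}
Let $n=n_1+\cdots+n_\tau$ with $n_1\ge\cdots\ge n_\tau\ge1$ and $\tau\ge2$. We consider the equation
\begin{equation}\label{eq:factor}
J=J_0AJ_0,
\end{equation}
where $J=\frac1n\ones\ones\tran$, $J_0=J_1\oplus\cdots\oplus J_\tau$, and $J_k=\frac1{n_k}\ones\ones\tran$ has order $n_k$. It describes exact averaging among $n$ agents in $\tau$ clusters: the agents average within clusters, communicate once according to $A$, and average within clusters again. The cost of the middle step is measured by the number of nonzeros $\nnz(A)$, or by the largest number $\dmax(A)$ of nonzeros in a row.

Two lines of earlier work are relevant. The first writes $J$ as a short product of sparse matrices, without reference to clusters \cite{shi,takezawa,janzer}. The second is the work of Jiang, Nguyen, Uribe, and Ying \cite{jiang}, who introduced \eqref{eq:factor} for partitions with
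\begin{equation}\label{eq:hier}
n_k\ge m_k:=n_{k+1}+\cdots+n_\tau\quad\text{for all }k<\tau .
\end{equation}
Their reduced hierarchically banded (RHB) factor has $n+\tau(\tau-1)$ nonzeros but in general has negative entries. Their doubly stochastic (DSHB) factor has $\sum_kkn_k$ nonzeros on or above the diagonal, hence $\sum_k(2k-1)n_k$ in all. Both have $\dmax=\tau$. No lower bounds are given in \cite{jiang}, and we know of no later ones for these two measures.

The DSHB factor has the eigenvalue $(m_1-n_1)/n$, with eigenvector $(\ones_{m_1},0,-\ones_{m_1})$. This can be close to $-1$, and it equals $-21/43$ for the partition $43=32+8+2+1$. Negative eigenvalues matter in decentralized optimization. The step size bound for decentralized gradient descent is proportional to $1+\lambda_{\min}$ \cite{yuan}, and the D$^2$ method assumes $\lambda_{\min}>-1/3$ \cite{tang}. The usual remedy is to pass to $(I+A)/2$, but this destroys \eqref{eq:factor}. We therefore determine how far the sparsity in \cite{jiang} can be improved, and how much of it must be given up to raise the least eigenvalue.

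Known eigenvalue bounds do not settle this question. Alon--Boppana bounds for doubly stochastic matrices \cite{chen} concern both ends of the spectrum, whereas we restrict only one. The product $J_0AJ_0$ also appears in \cite{lim}, where $A$ is a given Markov kernel and the partition is optimized. Our lower bounds are closer to Hoffman's ratio bound \cite{haemers} and to Fisher's inequality for designs. Our constructions use the northwest corner rule for transportation problems and the orthogonal arrays of Bose and Bush \cite{bose}. They control the least eigenvalue through a fractional decomposition into cliques, a known device (see, e.g., \cite{knox}).

\paragraph{Contributions}
Let $\nu(\eps)$ and $\delta(\eps)$ be the minima of $\nnz(A)$ and $\dmax(A)$ over symmetric, doubly stochastic solutions of \eqref{eq:factor} with $A\succeq-\eps I$. The case $\eps=1$ imposes no spectral restriction.
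\begin{itemize}
\item For every partition, $\nu(1)\le n+10\tau^2$ and $\delta(1)=\Theta(1+\tau/n_\tau)$. If every $n_k$ is coprime to $n$, then $\nu(1)\ge n+\tau(\tau-1)$ (Theorem~\ref{thm:free}).
\item For every partition, $\nu(0)=\sum_{k,l}(n_k+n_l-\gcd(n_k,n_l))$ and $\delta(0)=\Theta(n/n_\tau)$ (Theorem~\ref{thm:psd}).
\item Under \eqref{eq:hier}, $\nu(\eps)=2nK+O(n)$ with $K=\#\{k:n_k>\eps n\}$, and we determine $\delta(\eps)$ up to an absolute constant (Theorem~\ref{thm:hier}).
\item If $n_1\le\kappa n_\tau$, then $\nu(\eps)/n$ and $\delta(\eps)$ both equal
\begin{equation}\label{eq:Phi}
\Phi:=\frac{\tau}{s}+\min\Big\{\tau,\ \frac1\eps+\frac1{s\eps^2}\Big\},\qquad s:=n_\tau,
\end{equation}
up to factors depending only on $\kappa$ (Theorem~\ref{thm:bal}).
\end{itemize}
For all partitions we also show that a fixed $\eps>0$ costs only a constant factor over $\eps=1$. The sharp dependence on $\eps$ for all partitions remains open.

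\paragraph{Notation}
We write $[n]=\{1,\ldots,n\}$ and call its elements nodes. The $k$th cluster is $C_k\subset[n]$, its indicator vector is $z_k$, and $p_k=n_k/n$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or spectral) and Frobenius norms. Constants in $O$ and $\Theta$ are absolute unless a subscript says otherwise. We set $1/0=\infty$ and $m_0=n$. Two intervals \emph{overlap} if their intersection has positive length.

\paragraph{Outline}
Section~\ref{sec:lower} proves the spectral lower bounds. Sections~\ref{sec:free} and~\ref{sec:psd} treat $\eps=1$ and $\eps=0$. Sections~\ref{sec:hier}--\ref{sec:other} treat intermediate $\eps$. Section~\ref{sec:app} interprets the results for decentralized averaging, and Section~\ref{sec:concl} concludes.

\section{Factors with bounded least eigenvalue}\label{sec:lower}
Equation \eqref{eq:factor} prescribes the sum of the entries in each block of $A$:
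\begin{equation}\label{eq:blocks}
z_k\tran Az_l=\frac{n_kn_l}{n}\quad\text{for all }k,l\in[\tau].
\end{equation}

\begin{definition}
A real matrix satisfying \eqref{eq:blocks} is a \emph{factor} of the partition. For $\eps\in[0,1]$, an \emph{$\eps$-factor} is a symmetric, doubly stochastic factor with $A\succeq-\eps I$.
\end{definition}

Block sums add, so an $\eps$-factor of a refinement of a partition is an $\eps$-factor of that partition. Nonnegativity and \eqref{eq:blocks} also give
\begin{equation}\label{eq:trace}
\tr A\le\sum_kn_k^2/n\le n_1 .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $A$ be an $\eps$-factor. Let $e_{lk}$ be the number of nonzeros in its $(l,k)$-block, and let $e_k=\sum_le_{lk}$. Then $\|AJ_0-J\|^2\le\eps$, and
\begin{align}
e_k&\ge\frac{n_k}{p_k+\eps},\label{eq:L1}\\
e_{lk}&\ge\frac{n_l}{1+\eps/(p_kp_l)},\label{eq:L2}\\
\sum_{k=1}^\tau\frac{n_k}{e_k}&\le1+\eps n_1+\eps^2n.\label{eq:L3}
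\end{align}
\end{theorem}

\begin{proof}
The matrix $P:=J_0-J$ is an orthogonal projection. Since $AJ=JA=J$, equation \eqref{eq:factor} gives $AP=AJ_0-J$ and $J_0AP=PAP=0$. Put $B:=A+\eps I$, so that $0\preceq B\preceq(1+\eps)I$ and $PBP=\eps P$. If $x=Px$, then $x\tran Ax=0$ and
\[
\|Ax\|^2+\eps^2\|x\|^2=\|Bx\|^2\le(1+\eps)\,x\tran Bx=(\eps+\eps^2)\|x\|^2 .
\]
Hence $\|AP\|^2\le\eps$.

Take $x=Pz_k=z_k-p_k\ones$. Then $Az_k=p_k\ones+Ax$, where $Ax$ sums to zero on every cluster and $\|Ax\|^2\le\eps n_k$. The vector $Az_k$ has sum $n_k$ and at most $e_k$ nonzeros. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
n_k^2/e_k\le\|Az_k\|^2\le n_kp_k+\eps n_k,
\end{equation}
which proves \eqref{eq:L1}. The restriction of $Az_k$ to $C_l$ has sum $n_lp_k$, at most $e_{lk}$ nonzeros, and squared norm at most $n_lp_k^2+\eps n_k$. The same argument therefore proves \eqref{eq:L2}.

The matrices $B^{1/2}PB^{1/2}$ and $PBP$ have the same nonzero eigenvalues, so $B^{1/2}PB^{1/2}\preceq\eps I$. Using $PAP=0$ and \eqref{eq:trace},
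\[
\|AP\|_F^2\le\|AP+\eps P\|_F^2=\tr\big(B\cdot B^{1/2}PB^{1/2}\big)\le\eps\tr B\le\eps(n_1+\eps n).
\]
On the other hand, \eqref{eq:cs} gives $1+\|AP\|_F^2=\|AJ_0\|_F^2=\sum_k\|Az_k\|^2/n_k\ge\sum_kn_k/e_k$. This proves \eqref{eq:L3}.
\end{proof}

\section{Sparse doubly stochastic factorization}\label{sec:free}
We begin with $\eps=1$. Most of each block sum can be carried by entries equal to one, which cost one nonzero per row. Algorithm~\ref{alg:free} does this and spreads the remainder evenly over a few reserved nodes.

\begin{algorithm}[ht]
\caption{Sparse doubly stochastic factorization}\label{alg:free}
\begin{enumerate}
\item For all $k,l$, set
\[
R_{kl}=\max\big\{0,\lfloor n_kn_l/n-\tau(p_k+p_l)\rfloor\big\},\qquad M_{kl}=n_kn_l/n-R_{kl}.
\]
Using disjoint sets of nodes, match $R_{kl}$ nodes of $C_k$ with $R_{kl}$ nodes of $C_l$ for each $k<l$, and give $R_{kk}$ nodes of $C_k$ a loop. These entries of $A$ equal one.
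\item Identify the remaining $n_k'=\sum_lM_{kl}$ nodes of $C_k$ with the unit intervals of a segment of length $n_k'$.
\item Cut each $M_{kl}$ into $\lceil2M_{kl}\rceil$ equal \emph{items of type $(k,l)$}. For each $k$, sort the items of types $(k,1),\ldots,(k,\tau)$ by decreasing length and deal them cyclically into $n_k'$ piles. Lay the piles one after another along the $k$th segment.
\item Let $\sigma$ translate the $i$th item of type $(k,l)$ onto the $i$th item of type $(l,k)$. For remaining nodes $u$ and $v$, set $A_{uv}$ to the length of $\sigma(u)\cap v$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:free}
For every partition, Algorithm~\ref{alg:free} returns a $1$-factor with
\[
\nnz(A)\le n+10\tau^2,\qquad\dmax(A)\le24+6\tau/n_\tau .
\]
Conversely, every factor with $A\ones=\ones$ has $\nnz(A)\ge\max\{n,\tau^2\}$ and $\dmax(A)\ge\max\{1,\tau/n_\tau\}$. If $\gcd(n_k,n)=1$ for all $k$, it has $\nnz(A)\ge n+\tau(\tau-1)$.
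\end{theorem}

\begin{proof}
By construction,
\[
\min\{n_kp_l,\ \tau(p_k+p_l)\}\le M_{kl}\le\tau(p_k+p_l)+1 .
\]
Hence the integers $n_k'=n_k-\sum_lR_{kl}$ satisfy $n_k'\ge\min\{n_k,\tau\}$ and $n':=\sum_kn_k'\le3\tau^2$. The map $\sigma$ is a length-preserving involution, so $A$ is symmetric and doubly stochastic. Its block sums are $R_{kl}+M_{kl}=n_kn_l/n$.

Cluster $k$ has at most $2n_k'+\tau$ items, each of length at most $1/2$. So each pile has at most $3+\tau/n_k'\le4+\tau/n_k$ items. The lengths of the piles average $1$ and differ by at most the length of the longest item, so each is at least $1/2$. A node therefore overlaps at most three piles. Since an item overlaps at most two nodes, a row in $C_k$ has at most $6(4+\tau/n_k)$ nonzeros.

Cut the items at the endpoints of nodes and at the images of these endpoints under $\sigma$. This leaves at most $(2n'+\tau^2)+2n'$ pieces, each contributing to one entry. Thus $\nnz(A)\le n-n'+4n'+\tau^2\le n+10\tau^2$.

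For the converse, every row and every block contains a nonzero, which gives the first two bounds. Now fix $k$, and form a bipartite graph by joining $u\in C_k$ to $l\in[\tau]$ when row $u$ has a nonzero in the columns $C_l$. Consider a component with vertex sets $U\subset C_k$ and $S\subset[\tau]$. Summing the rows in $U$ gives $|U|=\frac{n_k}{n}\sum_{l\in S}n_l$. In particular $S\neq\emptyset$, and $\gcd(n_k,n)=1$ forces $S=[\tau]$. The graph is therefore connected, so the rows in $C_k$ contain at least $n_k+\tau-1$ nonzeros. Summing over $k$ completes the proof.
\end{proof}

The coprimality condition holds for the binary partition of every odd $n$. For $n=2^\tau-1$, the DSHB factor has $3n-2\tau$ nonzeros, while the optimum is $n+\Theta(\log^2n)$. The degree $\tau$ obtained in \cite{jiang} is optimal when $n_\tau=1$, but a bounded degree suffices when $n_\tau\ge\tau$.

\section{Positive semidefinite factorization}\label{sec:psd}

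\subsection{A two-block example}
Let $(n_1,n_2)=(3,2)$. Divide $(0,1]$ into three equal intervals for $C_1$, and again into two equal intervals for $C_2$. For $u\in C_k$ and $v\in C_l$, let $A_{uv}$ be $n_kn_l/n$ times the length shared by their intervals:
\[
A=\frac15\left[\begin{array}{ccc|cc}3&0&0&2&0\\0&3&0&1&1\\0&0&3&0&2\\\hline2&1&0&2&0\\0&1&2&0&2\end{array}\right].
\]
This is the Gram matrix of scaled indicator functions, so it is a $0$-factor. It has $13$ nonzeros. The DSHB factor has $9$ nonzeros and the eigenvalue $-1/5$.

\subsection{The gluing construction}
We generalize the example by allowing several clusters to share one copy of the interval. Partition the nodes into \emph{groups} $V_g$, each a union of clusters, and put $N_g=|V_g|$ and $\pi_g=N_g/n$. The \emph{label} of a node is the index of its cluster.

\begin{lemma}\label{lem:glue}
For each $g$, let $X_g$ be a uniformly distributed random node of $V_g$, and suppose that the labels of the $X_g$ are pairwise independent. Let $F_g$ be a $1$-factor of the partition of $V_g$ into its clusters, with $F_g=I$ if $V_g$ is a single cluster. Let $A$ have diagonal blocks $\pi_gF_g$, and let
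\[
A_{uv}=n\pi_g\pi_h\Pr(X_g=u,\ X_h=v)\qquad(u\in V_g,\ v\in V_h,\ g\ne h).
\]
If $2\pi_g\le\eps$ for every group with more than one cluster, then $A$ is an $\eps$-factor.
\end{lemma}

\begin{proof}
The matrix is symmetric and nonnegative, and a row in $V_g$ sums to $\pi_g+\sum_{h\ne g}\pi_h=1$. For clusters $C_k\subset V_g$ and $C_l\subset V_h$, the block sum is $n\pi_g\pi_h\frac{n_k}{N_g}\frac{n_l}{N_h}$ if $g\ne h$, and $\pi_g\frac{n_kn_l}{N_g}$ if $g=h$. Both equal $n_kn_l/n$.

Let $y$ be the random vector with entry $\pi_g$ at $X_g$ for each $g$, and zeros elsewhere. The matrix $n\,\mathbb E[yy\tran]$ is positive semidefinite, has diagonal blocks $\pi_gI$, and agrees with $A$ elsewhere. Thus
\[
A=n\,\mathbb E[yy\tran]+\textstyle\bigoplus_g\pi_g(F_g-I).
\]
The claim follows from $F_g-I\succeq-2I$.
\end{proof}

In the \emph{monotone coupling}, $X_g$ is node number $\lceil\theta N_g\rceil$ of $V_g$, for a single $\theta$ uniform on $(0,1]$. For $g\neq h$, the $(g,h)$-block then has $N_g+N_h-\gcd(N_g,N_h)$ nonzeros, and at most $N_h/N_g+2$ in each row. The labels are independent if at most one group contains more than one cluster.

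\begin{theorem}\label{thm:psd}
For every partition,
\[
\nu(0)=\sum_{k,l=1}^\tau\big(n_k+n_l-\gcd(n_k,n_l)\big),\qquad\frac n{n_\tau}\le\delta(0)\le\frac{3n}{n_\tau}.
\]
One matrix attains both upper bounds. Every $0$-factor satisfies $AJ_0=J$.
\end{theorem}

\begin{proof}
Take each cluster as a group and use the monotone coupling. The resulting $0$-factor has the stated number of nonzeros, and $\dmax(A)\le n/n_\tau+2\tau\le3n/n_\tau$.

Conversely, Theorem~\ref{thm:lower} gives $AJ_0=J$ and $e_\tau\ge n$ for every $0$-factor. The latter yields $\delta(0)\ge n/n_\tau$. By the former and symmetry, the $(k,l)$-block has row sums $p_l$ and column sums $p_k$. The minimum support of such an array is known \cite{loukaki}, and we recall the argument. A component of its bipartite support graph with $a$ rows and $b$ columns has $an_l=bn_k$. So $a$ is a positive multiple of $n_k/\gcd(n_k,n_l)$, and there are at most $\gcd(n_k,n_l)$ components. The graph therefore has at least $n_k+n_l-\gcd(n_k,n_l)$ edges.
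\end{proof}

\section{Factorization for hierarchical partitions}\label{sec:hier}
Condition \eqref{eq:hier} gives $2m_k\le m_{k-1}\le2n_k$ for $k<\tau$. Consequently $n\ge2^{\tau-1}$, and
\begin{equation}\label{eq:decay}
n_l\le m_{l-1}\le2^{k-l+1}n_k\quad(k\le l),\qquad\sum_ll\,p_l=\sum_{j=0}^{\tau-1}\frac{m_j}n\le2 .
\end{equation}
Because the sizes decay geometrically, all the small clusters fit into one group.

\begin{theorem}\label{thm:hier}
Assume \eqref{eq:hier}, let $\eps\in[0,1]$, and let $K=\#\{k:n_k>\eps n\}$. Then
\[
2nK-16n\le\nu(\eps)\le2nK+32n,\qquad\delta(\eps)=\Theta\Big(\frac\tau{n_\tau}+\min\Big\{\frac1\eps,\frac n{n_\tau}\Big\}\Big).
\]
One matrix attains both upper bounds.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} The bound on $\delta(\eps)$ follows from Theorem~\ref{thm:free} and from \eqref{eq:L1} with $k=\tau$. For $k\le K$, \eqref{eq:decay} gives $p_k\ge2^{K-k-1}\eps$. Since $1/(1+a)\ge1-\min\{1,a\}$ for $a\ge0$, inequality \eqref{eq:L2} yields
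\[
\sum_{l<k\le K}e_{lk}\ge n_l\Big(K-l-\sum_{i\ge0}\min\Big\{1,\frac{2^{1-i}}{p_l}\Big\}\Big)\ge n_l\Big(K-l-4-\log_2\frac1{p_l}\Big)
\]
for each fixed $l\in[\tau]$. (For $l\ge K$ the sum is empty and the bounds are negative.) Gibbs' inequality with the weights $2^{-l}$ gives $\sum_lp_l\log_2(1/p_l)\le\sum_ll\,p_l\le2$. Summing over $l$ and using symmetry, we get $\nnz(A)\ge2n(K-8)$.

\emph{Upper bounds.} Let $b=\lfloor\eps n/2\rfloor$. If $n_\tau>b$, then $n_\tau>\eps n/2$, so $n/n_\tau<2/\eps$ and, by \eqref{eq:decay}, $\tau\le K+2$. The matrix of Theorem~\ref{thm:psd} then suffices.

Suppose $n_\tau\le b$, so that $b\ge\eps n/4$ and $1/\eps\le n/n_\tau$. Let $j$ be the least index with $m_j\le b$. Then $1\le j<\tau$ and $n_j\ge m_{j-1}/2>b/2$. If $j\geq5$, then $n_{j-4}\ge8n_j>\eps n$. In every case, therefore, $j\le K+4$.

Let $V_0=C_{j+1}\cup\cdots\cup C_\tau$. If $m_j<b/4$, then $b>4$ and $n_j>3b/4$. In that case split off $\lfloor b/2\rfloor$ nodes of $C_j$ as a new cluster and add it to $V_0$. Both parts of $C_j$ then have size at least $b/4>n_\tau$. In either case $b/4\le|V_0|\le b$, and $V_0$ consists of at most $\tau$ clusters of size at least $n_\tau$. Let each of the other $j$ clusters be its own group.

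Apply Lemma~\ref{lem:glue} with the monotone coupling, taking $F_0$ from Theorem~\ref{thm:free} if $V_0$ has more than one cluster. Since $2\pi_0\le\eps$, we obtain an $\eps$-factor. There are $j+1$ groups, and $\tau^2\le\frac94\,2^{\tau-1}\le\frac94n$, so
\[
\nnz(A)\le\sum_{g\ne h}(N_g+N_h)+n+10\tau^2=2nj+n+10\tau^2\le2nK+32n .
\]
Every group has at least $\eps n/16$ nodes, so there are at most $16/\eps$ groups. Hence $\dmax(A)\le48/\eps+24+6\tau/n_\tau$.
\end{proof}

For the binary partition of $n=2^\tau-1$ and $1/n\le\eps\le1$, the theorem reads $\nu(\eps)=2n\log_2(1/\eps)+O(n)$.

\section{Factorization for balanced partitions}\label{sec:bal}
When there are many clusters of similar size, Lemma~\ref{lem:glue} needs about $1/\eps$ groups, each with many clusters. Their labels must be exactly pairwise independent, and yet few pairs of nodes may occur together. An orthogonal array provides both properties.

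\subsection{The orthogonal array factorization algorithm}
Algorithm~\ref{alg:oa} assumes that all cluster sizes lie in $[s,2s]$, that $\eps>0$, and that $\tau\ge16/\eps$. The array in Step~3 is that of \cite{bose}. Step~2 adapts it to unequal cluster sizes.

\begin{algorithm}[ht]
\caption{Orthogonal array factorization}\label{alg:oa}
\begin{enumerate}
\item Let $D$ be the power of two in $[8/\eps,16/\eps)$, and let $q$ be the largest power of two with $q\le\tau/D$. Distribute the clusters among $D$ groups, each with between $q$ and $2q$ clusters.
\item Lay the clusters of $V_g$ along $[0,N_g]$ as intervals of lengths $n_k$. Cut $[0,N_g]$ into $q$ equal \emph{cells}, indexed by $Q=\mathbb F_2^{\log_2q}$. Let $w_g(k\mid c)$ be the fraction of cell $c$ covered by $C_k$.
\item Let $r=\max\{q,D\}$. Fix a numbering of the field $\mathbb F_r$, distinct elements $a_1,\ldots,a_D\in\mathbb F_r$, and a surjective additive map $\varphi\colon\mathbb F_r\to Q$. Draw $\theta\in(0,1]$ and $\eta\in Q$ uniformly and independently. Let $\xi$ be element number $\lceil\theta r\rceil$ of $\mathbb F_r$, and set $Z_g=\varphi(a_g\xi)+\eta$.
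\item Given $(\theta,\eta)$, draw labels $Y_g$ independently with laws $w_g(\cdot\mid Z_g)$. Let $X_g$ be node number $\lceil\theta n_{Y_g}\rceil$ of cluster $Y_g$.
\item Return the matrix of Lemma~\ref{lem:glue}, taking $F_g$ from Theorem~\ref{thm:free} for each group with more than one cluster.
\end{enumerate}
\end{algorithm}

We first check the hypotheses of Lemma~\ref{lem:glue}. We have $qs\le N_g\le4qs$, so $\pi_g\le4q/\tau\le4/D\le\eps/2$. Each $Z_g$ is uniform on $Q$ and independent of $\theta$. Hence $Y_g$ is independent of $\theta$, and
\[
\Pr(Y_g=k)=\frac1q\sum_{c\in Q}w_g(k\mid c)=\frac{n_k}{N_g}.
\]
It follows that $X_g$ is uniform on $V_g$. For $g\ne h$, the difference $Z_g-Z_h=\varphi((a_g-a_h)\xi)$ is uniform on $Q$ and is a function of $\theta$. So $(Z_g,Z_h)$ is uniform on $Q^2$, and $Y_g$ and $Y_h$ are independent. The output is therefore an $\eps$-factor.

Next we count nonzeros. Cells have lengths in $[s,4s]$, so a cell overlaps at most five clusters and a cluster overlaps at most three cells. Fix $u\in V_g$ and $h\ne g$, and suppose that $X_g=u$.
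\begin{itemize}
\item The variable $\theta$ lies in an interval of length at most $1/s$ determined by $u$. This leaves at most $r/s+2$ values of $\xi$.
\item There are at most three values of $Z_g$. Together, $\xi$ and $Z_g$ determine $\eta$, and hence $Z_h$.
\item Given $Z_h$, there are at most five values of $Y_h$.
\item Given $Y_h$, there are at most three values of $X_h$, because each node corresponds to a $\theta$-interval of length at least $1/(2s)$.
\end{itemize}
Thus row $u$ has at most $45(r/s+2)$ nonzeros in the columns $V_h$. Adding the nonzeros of $F_g$ and using $Dr\le\tau+D^2$, we get
\begin{equation}\label{eq:oa}
\dmax(A)\le45D\Big(\frac rs+2\Big)+24+\frac{12q}s=O\Big(\frac\tau s+\frac1\eps+\frac1{s\eps^2}\Big).
\end{equation}

\subsection{Optimality}
\begin{theorem}\label{thm:bal}
Suppose $n_1\le\kappa n_\tau$, let $\eps\in[0,1]$, and define $\Phi$ by \eqref{eq:Phi}. Then
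\[
\delta(\eps)=\Theta_\kappa(\Phi),\qquad\nu(\eps)=\Theta_\kappa(n\Phi).
\]
\end{theorem}

\begin{proof}
Since $\nu(\eps)\le n\delta(\eps)$, it is enough to bound $\delta$ above and $\nu$ below.

\emph{Upper bound.} Refine the clusters into parts with sizes in $[s,2s]$. This multiplies $\tau$, and hence $\Phi$, by at most $\kappa$, so we may assume that all sizes lie in $[s,2s]$. Theorem~\ref{thm:psd} gives $\delta(\eps)\le6\tau$, which is $O(\Phi)$ if $\tau<16/\eps$. Otherwise \eqref{eq:oa} also applies, and the smaller of the two bounds is $O(\Phi)$.

\emph{Lower bound.} Let $A$ be an $\eps$-factor. We have $n\le\kappa\tau s$ and $p_k\le\kappa/\tau$. Theorem~\ref{thm:free} and \eqref{eq:L1} give
\[
\nnz(A)\ge\tau^2\ge\frac n\kappa\cdot\frac\tau s,\qquad\nnz(A)\ge\frac n{\kappa/\tau+\eps}\ge\frac{n}{\kappa+1}\min\Big\{\tau,\frac1\eps\Big\}.
\]
This proves the claim when $\eps\le1/\tau$. When $\eps>1/\tau$, both $\eps n_1$ and $\eps^2n$ are at most $\kappa\eps^2\tau s$. The Cauchy--Schwarz inequality and \eqref{eq:L3} then give
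\[
\tau^2s\le\Big(\sum_k\sqrt{n_k}\Big)^2\le\Big(\sum_ke_k\Big)\Big(\sum_k\frac{n_k}{e_k}\Big)\le\nnz(A)\,(1+2\kappa\eps^2\tau s).
\]
Therefore
\[
\nnz(A)\ge\frac{n}{\kappa(1+2\kappa)}\min\Big\{\tau,\frac1{s\eps^2}\Big\}.
\]
The three bounds together prove the claim.
\end{proof}

For $s\ge\tau$, the optimal degree has order $\min\{\tau,1/\eps\}$. For $s\ll\tau$ there is an additional range,
\[
n^{-1/2}\ll\eps\ll\min\{1/s,\ \tau^{-1/2}\},
\]
in which it has order $1/(s\eps^2)$. For $\eps\le n^{-1/2}$, the degree is already of the order required by a positive semidefinite factor.

\section{Factorization for other partitions}\label{sec:other}
For fixed $\eps>0$, no assumption on the partition is needed. This follows from Theorem~\ref{thm:free} by the idea behind the zig-zag product \cite{rvw}. We use Friedman's theorem \cite{friedman} in the following form: for every even $d\ge4$ and all large $N$, some $d$-regular multigraph on $N$ vertices has all adjacency eigenvalues but one of modulus at most $2\sqrt{d-1}+1$.

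\begin{corollary}\label{cor:fixed}
For every partition and every $\eps\in(0,1]$, we have $\nu(\eps)=\Theta_\eps(n+\tau^2)$ and $\delta(\eps)=\Theta_\eps(1+\tau/n_\tau)$.
\end{corollary}

\begin{proof}
The lower bounds are in Theorem~\ref{thm:free}. Let $F$ be the factor constructed there. For each $k$, choose a symmetric, doubly stochastic $H_k$ of order $n_k$ with $\|H_k-J_k\|\le\eps/3$ and $\dmax(H_k)=O_\eps(1)$. Friedman's theorem supplies $H_k$ when $n_k$ exceeds a bound depending on $\eps$, and otherwise we take $H_k=J_k$.

Write $H=\bigoplus_kH_k=J_0+E$ and $A=HFH$. Since $HJ_0=J_0H=J_0$, the matrix $A$ is a symmetric, doubly stochastic factor. Moreover, $A-J=EFJ_0+J_0FE+EFE$ has norm at most $\eps$, so $A\succeq-\eps I$. Both costs of $A$ are at most $\dmax(H)^2$ times those of $F$.
\end{proof}

The dependence on $\eps$ is more delicate. A mixture of two cluster sizes can be polynomially more expensive than either size alone.

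\begin{proposition}\label{prop:mixed}
Let $t\ge2$ be an integer, $\eps=t^{-2}$, and $\tau=2t^4$. If all clusters have size $t^2$, or all have size $t^3$, then $\delta(\eps)=\Theta(t^2)$. If half have size $t^2$ and half have size $t^3$, then $\delta(\eps)\ge t^{5/2}/16$.
\end{proposition}

\begin{proof}
The first claim is a case of Theorem~\ref{thm:bal}. For the second, let $S$ and $L$ be the unions of the small and the large clusters, so $|S|=t^6$ and $|L|=t^7$. Let $A$ be an $\eps$-factor with $\dmax(A)=d$, and put $B=A+\eps I$.

The submatrix $A_{SL}$ has sum $|S||L|/n\ge t^6/2$ and at most $t^6d$ nonzeros, so $\|A_{SL}\|_F^2\ge t^6/(4d)$. The submatrix $A_{SS}$ consists of $t^8$ nonnegative blocks, each with sum $t^4/n\le t^{-3}$, so $\|A_{SS}\|_F\le t$. By \eqref{eq:trace}, $\tr B_{LL}\le t^3+\eps t^7\le2t^5$. Hence $\|B_{LL}\|_F^2\le\|B\|\tr B_{LL}\le4t^5$.

Since $B\succeq0$, we can write $B_{SS}=U\tran U$, $B_{LL}=V\tran V$, and $A_{SL}=U\tran V$. With eigenvalues in decreasing order, von Neumann's trace inequality gives
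\begin{align*}
\|A_{SL}\|_F^2=\tr(UU\tran VV\tran)&\le\sum_{i=1}^{|S|}\big(\eps+\lambda_i(A_{SS})\big)\lambda_i(B_{LL})\\
&\le\eps\tr B_{LL}+\|A_{SS}\|_F\|B_{LL}\|_F\le4t^{7/2}.
\end{align*}
Comparing the two bounds on $\|A_{SL}\|_F^2$ yields $d\ge t^{5/2}/16$.
\end{proof}

For the mixed partition, the degree formulas of Theorems~\ref{thm:hier} and~\ref{thm:bal} both have order $t^2$. So neither extends to all partitions.

\section{Application in decentralized averaging}\label{sec:app}
In the three-phase scheme of \cite{jiang}, the agents' data matrix $X$ is multiplied by $J_0$, then by $A$, and then by $J_0$ again. Every factor gives the exact average $JX$ after Phase~3. For an $\eps$-factor, Theorem~\ref{thm:lower} also bounds the consensus error after Phase~2:
\[
\|AJ_0X-JX\|_F^2=\|(AJ_0-J)(X-JX)\|_F^2\le\eps\|X-JX\|_F^2 .
\]
For $\eps=0$, Phase~3 can be omitted. Table~\ref{tab} lists the cost of these guarantees. For $43=32+8+2+1$, the DSHB factor has $73$ nonzeros, every doubly stochastic factor has at least $55$, and the sparsest $0$-factor has exactly $271$.

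\begin{table}[ht]
\centering\small
\begin{tabular}{llll}\toprule
Factor & Partition & Number of nonzeros & Largest degree\\\midrule
RHB \cite{jiang} (signed) & \eqref{eq:hier} & $n+\tau(\tau-1)$ & $\tau$\\
DSHB \cite{jiang} & \eqref{eq:hier} & $\sum_k(2k-1)n_k$ & $\tau$\\\midrule
Optimal, $\eps=1$ & any & $n+O(\tau^2)$ & $\Theta(1+\tau/n_\tau)$\\
Optimal, $\eps=0$ & any & $2n\tau-\sum_{k,l}\gcd(n_k,n_l)$ & $\Theta(n/n_\tau)$\\
Optimal, fixed $\eps>0$ & any & $\Theta_\eps(n+\tau^2)$ & $\Theta_\eps(1+\tau/n_\tau)$\\
Optimal, any $\eps$ & \eqref{eq:hier} & $2nK+O(n)$ & $\Theta(\tau/n_\tau+\min\{1/\eps,n/n_\tau\})$\\
Optimal, any $\eps$ & $n_1\le\kappa n_\tau$ & $\Theta_\kappa(n\Phi)$ & $\Theta_\kappa(\Phi)$\\\bottomrule
\end{tabular}
\caption{Communication cost of Phase~2. The last five rows give $\nu(\eps)$ and $\delta(\eps)$.}\label{tab}
\end{table}

By Corollary~\ref{cor:fixed}, a condition such as $\lambda_{\min}>-1/3$ costs only a constant factor on every partition. Positive semidefiniteness, in contrast, forces degree $n$ as soon as one cluster is a single agent. These statements concern the mixing matrix only. The analyses in \cite{yuan,tang} assume a static matrix, and we do not extend them to periodic schedules.

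\section{Conclusion}\label{sec:concl}
We have bounded from both sides the sparsity of symmetric, doubly stochastic solutions of $J=J_0AJ_0$ with $A\succeq-\eps I$. For every partition, the minimum number of nonzeros is known exactly at $\eps=0$ and up to a constant factor at each fixed $\eps>0$. For the partitions of \cite{jiang} and for balanced partitions, the bounds on both cost measures match up to constants uniformly in $\eps$.

Two questions remain. The first is to find the dependence on $\eps$ for an arbitrary partition, which by Proposition~\ref{prop:mixed} involves the interaction between clusters of different sizes. The second is whether negative entries can remove the term $1/(s\eps^2)$ when $-\eps I\preceq A\preceq I$, since our proof of that term uses nonnegativity through \eqref{eq:trace}.

\end{document}
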